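# Multi-Rate Spatial Aloha with Joint Decoding Achieves the Topology-Blind Capacity Region of Dense Wideband Multi-Tier Fading Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the Shannon capacity region of a multi-tier Poisson bipolar network whose transmitters choose their codes without knowing the topology, in the limit where node density and bandwidth grow in proportion. We assume peak power limits, positive noise, no feedback or relaying, and independent fast Rayleigh fading known at the receivers. The number of tiers, their powers, and their link distances are arbitrary. So is the path-loss law, provided that the interference is finite. The region is given by an explicit infinite-dimensional linear program. It is achieved by a spatial Aloha protocol in which each transmitter draws its rate at random and each receiver jointly decodes a subset of the transmitters. The converse holds for all codebooks and all blocklengths. When the log path gain is convex in the squared distance, as for the power law, the region is a polytope, one rate per tier suffices, and the α-fair transmission probabilities (α > 0) are explicit up to one constant. For some other path-loss laws, the protocol carries almost L times as much with L rates as with one.**

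***Index Terms*—Spatial Aloha networks, capacity region, multi-tier networks, joint decoding, α-fairness.**

## I. Introduction

In a large network of direct links, a transmitter may know its own power and link distance but rarely the positions of its interferers. Spatial Aloha [2] is the standard protocol for this situation. Xu, Liang, Boudreau, and Seyedmehdi [1] extended it to several tiers of transmitter-receiver (T-R) pairs and several rates, and optimized the transmission probabilities for α-fair utility.

Such an optimization selects the best member of one protocol family. It does not say which tier throughputs are possible when only the statistics of the topology are known. The tiers could divide the spectrum, superimpose codes, or use structured codebooks so that their interference aligns. Ruling out gains from all such methods requires a converse for an interference channel with infinitely many users.

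We prove such a converse, and match it, in the dense wideband regime of Baccelli, El Gamal, and Tse [4]. Throughout, powers are peak limited, noise is positive, fading is fast and Rayleigh, and there is no feedback or relaying. Our contributions are the following.

- We find the capacity region over all topology-blind codes, for any number of tiers and any path-loss law with finite interference (Theorem 4). Multi-rate spatial Aloha with joint decoding achieves the whole region.
- For path-loss laws whose logarithm is convex in the squared distance, we reduce the region to a polytope and find its α-fair point (Corollary 5). For the power law with exponent $\gamma>2$, the region is
$$\frac{2\pi}{\gamma-2}\sum_{n}\lambda_nR_n^2r_n+\sigma^2\max_n\frac{R_n^\gamma r_n}{P_n}\le1 .$$
- We show that multiple rates matter in general. For suitable path-loss laws, the throughput of the protocol grows almost linearly in the number of rates (Theorem 6).

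Section II reviews earlier work and Section III defines the model. Section IV describes the protocol, and Section V gives the tools for the converse. Sections VI and VII contain the main results, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Spatial Aloha and Poisson Networks

The analyses in [1]–[3] evaluate specified receivers, mostly ones that treat interference as noise. Successive cancellation is studied in [5], [6]. In particular, the constant $\gamma/2-1$ appears in [5] as a bound on the aggregate low-rate throughput of that receiver. Coding at several rates for random access to one receiver is studied in [9].

The closest work is [4]. It finds the capacity region of interference networks restricted to Gaussian point-to-point codes or, more generally, to codes that achieve multiple-access capacity. For one Poisson tier with a common rate, it shows that optimal decoding supports a density linear in the bandwidth. It also points out that other codes can do better in some networks. Our inner bound extends its joint-decoding approach to randomized rates, and our converse places no structural restriction on the codebooks.

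Converses for arbitrary codes include cut-set bounds for Poisson networks [7] and bounds for noncoherent networks [8]. They do not give an exact region for the present problem.

### B. Decoupling Formulas

Tanaka [10] and Guo and Verdú [11] predicted that a large random linear channel behaves like a family of single-user Gaussian channels. Proofs for i.i.d. scalar inputs appear in [12]–[14]. A converse needs a version in which each input is an arbitrary codeword, whose length is not bounded in terms of the number of users.

We prove that version in Appendix B. The proof borrows the interpolation path of [13], its adaptive form [14], the pinning idea of [15], and the random-projection argument of [16], [12]. The required concentration comes from a resampling argument based on reverse hypercontractivity [18]–[20].

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $N$, $K$, $m$ | Number of tiers, scaling parameter, blocklength |
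| $K\lambda_n$, $P_n$, $R_n$ | Intensity, peak power, and T-R distance of tier $n$ |
| $\ell$, $\ell_n$ | Path-loss law, and $\ell(R_n)$ |
| $\sigma^2$ | Noise spectral density |
| $r_n$ | Throughput of a tier $n$ pair |
| $p_n$ | Access law of tier $n$ |

## III. System Model and Problem Formulation

### A. Dense Multi-tier Network

For $1\le n\le N$, the tier $n$ transmitters form an independent Poisson process in $\mathbb R^2$ of intensity $K\lambda_n>0$. Each has its receiver at distance $R_n$ in a uniformly random direction. The path-loss law is a measurable function $\ell:(0,\infty)\to[0,\infty)$. We write $\ell(x)$ for $\ell(|x|)$ and assume only that
$$\int_{\mathbb R^2}\min\{\ell(x),1\}\,dx<\infty,\qquad \ell_n:=\ell(R_n)>0 .$$
The first condition says that the sum of the path gains is almost surely finite.

Place a typical receiver at the origin. By Slivnyak's theorem, its interferers form the same Poisson processes. At symbol $t$ it observes
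$$Y_t=\frac1{\sqrt K}\sum_k\sqrt{\ell(x_k)}\,H_{kt}X_{kt}+\sigma Z_t, \tag{1}$$
where the sum includes its own transmitter. The $H_{kt}$ and $Z_t$ are i.i.d. $\mathcal{CN}(0,1)$, $\sigma>0$, and $|X_{kt}|^2\le P_n$ in tier $n$.

The factor $K^{-1/2}$ corresponds to bandwidth $K$ at fixed transmit powers. Thus $r_n/K$ nats per symbol is $r_n$ nats per second, and $\lambda_nr_n$ is the throughput of tier $n$ per unit area and bandwidth. Logarithms are natural.

### B. Topology-Blind Schemes

A *blind scheme* with throughputs $\mathbf r=(r_n)$ consists of a blocklength $m$ and, for each tier, a probability distribution on codebooks. A tier $n$ codebook has a fixed number, at least $e^{mr_n/K}$, of codewords in $\mathbb C^m$ that obey the peak limit.

Each transmitter draws a codebook from the distribution of its tier, independently of the other transmitters and of all positions. It then sends the codeword of an independent uniform message. A receiver knows all positions, tiers, and codebooks, as well as its own fading coefficients. It may use any decoder.

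This definition includes random access, random power control, superposition coding, spectrum division between tiers, and a common lattice codebook. A random seed shared by the whole network adds nothing, since it can be fixed at its best value.

### C. Problem Statement

A vector $\mathbf r\ge0$ is *achievable* if there are blind schemes, with arbitrary blocklengths $m=m_K$, for which the error probability of the typical pair of every tier tends to zero as $K\to\infty$. The *capacity region* $\mathcal C$ is the closure of the set of achievable vectors.

We seek $\mathcal C$, and the point of $\mathcal C$ that maximizes the utility used in [1],
$$U(\mathbf r)=\sum_n\frac{(\lambda_nr_n)^{1-\alpha}}{1-\alpha}, \tag{2}$$
with $\sum_n\log(\lambda_nr_n)$ when $\alpha=1$.

## IV. Throughput of Multi-Rate Aloha with Joint Decoding

The protocol has a parameter $J\ge0$ and, for each tier, an *access law* $p_n$. This is a measure on $(0,\ell_n]$ of total mass at most one, and its mass is the transmission probability.

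In each slot, a tier $n$ transmitter draws a threshold $\tau$ from $p_n$, or stays silent with the remaining probability. If active, it sends a random binary code at full power and at a rate just below $JP_n\tau/K$. A receiver jointly decodes all active transmitters whose path gain to it is at least their threshold, and treats the others as noise. Unlike in [1], the rate does not depend on the realized interference.

For $0<\theta<1$, let $\Delta_\theta(g,\tau)=\min\{g,\tau\}-\min\{\theta g,\tau\}$ and
$$B(\theta)=\sigma^2(1-\theta)+\sum_n\lambda_nP_n\iint\Delta_\theta(\ell(x),\tau)\,dx\,p_n(d\tau). \tag{3}$$
Define $\mathcal R$ as the set of $\mathbf r\ge0$ for which some $J$ and $(p_n)$ satisfy
$$r_n\le JP_n\int\tau\,p_n(d\tau),\qquad 1\le n\le N, \tag{4}$$
$$JB(\theta)\le\log(1/\theta),\qquad 0<\theta<1. \tag{5}$$
All constraints are linear in $J$ and the measures $Jp_n$, so $\mathcal R$ is convex. Letting $\theta\to1$ in (5) gives $J\le\sigma^{-2}$.

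*Lemma 1:* The protocol achieves throughputs arbitrarily close to any point of $\mathcal R$, using finitely many rates. Hence $\mathcal R\subseteq\mathcal C$.

*Proof:* See Appendix A. ■

## V. Decoupling of Arbitrary Codes

The converse uses two tools. The first lets us turn a small group of users into exactly Gaussian noise. Given their codewords, their faded signals are Gaussian, so it suffices to add noise of the complementary variance. The next lemma shows that this added noise reveals little. Write $\psi(x)=x-1-\log x$.

*Lemma 2:* Let $\mathbf v$ be a bounded random vector with entries $v_t\ge v_0>0$. Given $\mathbf v$, let $\Gamma$ have independent $\mathcal{CN}(0,v_t)$ entries. Then $I(\mathbf v;\Gamma)\le v_0^{-2}\sum_t\operatorname{Var}(v_t)$.

*Proof:* Comparing with the product of the laws $\mathcal{CN}(0,\mathbb Ev_t)$ gives $I(\mathbf v;\Gamma)\le\sum_t\mathbb E\psi(v_t/\mathbb Ev_t)$. Now use $\psi(x)\le(x-1)^2/x$. ■

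The second tool evaluates the total information carried by many weak users. Products and square roots of vectors are taken entrywise.

*Theorem 3:* For each $c>0$ there is a sequence $\epsilon_K(c)\to0$ with the following property. Let $m\ge1$ and $\nu>0$. Let $(C_k,A_k)$, $1\le k\le K$, be independent pairs, where $C_k$ is side information, $A_k\in\mathbb C^m$, and $|A_{kt}|^2\le c\nu/K$. Let $Y_t=\sum_kH_{kt}A_{kt}+\sqrt\nu Z_t$, with $H,Z$ i.i.d. $\mathcal{CN}(0,1)$ and independent of the pairs. Then $I(A;Y\mid H,C)$ differs by at most $m\epsilon_K(c)$ from
$$\min_{\mathbf J\in(0,\infty)^m}\Big\{\sum_kI\big(A_k;\sqrt{\mathbf J}A_k+Z\mid C_k\big)+\sum_t\psi(\nu J_t)\Big\}. \tag{6}$$

*Proof:* See Appendix B. ■

*Remark:* The error per symbol depends on neither $m$ nor the input laws. This uniformity is what makes (6) usable in a converse.

## VI. Capacity Region and α-Fair Optimum

*Theorem 4:* In the model of Section III, $\mathcal C=\mathcal R$.

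*Proof:* See Appendix C. ■

*Remark:* The proof explains why random rates are enough. By Theorem 3, a code of any tier enters through a concave function $f_n(g)$, the information it delivers at path gain $g$. After truncation at $\ell_n$, that function is a mixture of the functions $\min\{g,\tau\}$. Each of these belongs to a single-rate random code, and the mixing measure is the access law.

Maximizing (2) over all blind schemes is therefore a convex problem. For many path-loss laws it can be solved explicitly.

*Corollary 5:* Suppose that $\ell>0$ and that $y\mapsto\log\ell(\sqrt y)$ is convex. Let $w_n=\ell_n^{-1}\int_{|x|>R_n}\ell(x)\,dx$. Then
$$\mathcal C=\Big\{\mathbf r\ge0:\ \sum_nw_n\lambda_nr_n+\sigma^2\max_n\frac{r_n}{P_n\ell_n}\le1\Big\}, \tag{7}$$
and the single threshold $\tau=\ell_n$ suffices in tier $n$. For $\alpha>0$, the maximum of (2) is attained with transmission probabilities
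$$\min\Big\{1,\ \frac{\zeta\,w_n^{-1/\alpha}}{\lambda_nP_n\ell_n}\Big\} \tag{8}$$
for a constant $\zeta>0$ common to all tiers.

*Proof:* See Appendix D. ■

*Remark:* The hypothesis holds for $|x|^{-\gamma}$ and $(1+|x|)^{-\gamma}$ with $\gamma>2$, and for $e^{-|x|^\beta}$ with $0<\beta\le2$. For the power law, $w_n=2\pi R_n^2/(\gamma-2)$.

## VII. Impact of the Number of Rates

The experiments in [1] show diminishing returns from additional rates. Under Corollary 5, additional rates bring no gain at all. For general path-loss laws the situation is different.

Consider a single tier. Let $r^{(L)}$ be the supremum of the throughputs allowed by (4) and (5) when the access law has at most $L$ atoms. Each atom satisfies (5) on its own, so $r^{(L)}\le Lr^{(1)}$. This bound cannot be improved.

*Theorem 6:* For every $L$ and $\varepsilon>0$, there is a single-tier network with bounded nonincreasing $\ell$ in which $r^{(L)}\ge(L-\varepsilon)r^{(1)}$.

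*Proof:* See Appendix E. ■

## VIII. Conclusion

In dense wideband multi-tier networks with fast Rayleigh fading and peak power limits, no topology-blind code outperforms multi-rate spatial Aloha with joint decoding. The capacity region is given by a linear program, which reduces to a polytope for the power law and several other common path-loss laws.

The result is a limit theorem, and we give no rate of convergence. It does not cover fixed density, zero noise, slow fading, feedback, or transmitters that know the topology.

## Appendix A: Proof of Lemma 1

Let $J>0$ and $(p_n)$ satisfy (5). The function $\Delta_\theta(g,\tau)$ is nonnegative and nondecreasing in $\tau$. We may therefore round the thresholds down to a finite grid, discarding the smallest, and round the probabilities down to multiples of $1/L_0$ for a large integer $L_0$. This preserves (5) and loses arbitrarily little in (4).

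Divide the block into $L_0$ slots. Give tier $n$ a list of $L_0$ modes, each a threshold or silence, in the proportions $p_n$. Each transmitter runs through its list in an independent uniformly random order. Its total rate is then deterministic, and within a slot the modes are independent with laws $p_n$.

Fix $\varepsilon\in(0,1)$ and put $J'=(1-\varepsilon)J$. In mode $\tau$, use an independent random codebook with i.i.d. uniform entries $\pm\sqrt{P_n}$ and rate $(1-\varepsilon)J'P_n\tau/K$. We analyze one slot. Let $P_k$, $g_k$, and $\tau_k$ be the power, path gain, and threshold of active transmitter $k$.

*1) Law of large numbers:* Let
$$B_K(\theta)=\sigma^2(1-\theta)+\frac1K\sum_kP_k\Delta_\theta(g_k,\tau_k).$$
The ratio $\Delta_\theta(g,\tau)/(1-\theta)$ is nonincreasing in $\theta$ and at most $\min\{g,\tau\}$. It extends continuously to $[0,1]$, with value $g\mathbf 1\{g\le\tau\}$ at $\theta=1$.

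By Campbell's formulas, $B_K(\theta)/(1-\theta)$ has mean $B(\theta)/(1-\theta)+O(1/K)$ and variance $O(1/K)$. These functions are monotone and their limit is continuous, so they converge uniformly in probability. The limit is at least $\sigma^2$. Hence, with probability tending to one,
$$J'B_K(\theta)\le\log(1/\theta)\quad\text{for all }\theta\in(0,1]. \tag{9}$$

*2) Subset constraints:* Let $\mathcal D=\{k:g_k\ge\tau_k\}$. This set is finite, and it contains the receiver's own transmitter when that is active. Put $e_k=P_kg_k/K$, $e(\mathcal A)=\sum_{k\in\mathcal A}e_k$, and $Q=\sigma^2+\sum_{k\notin\mathcal D}e_k$. Then
$$B_K(\theta)=(1-\theta)Q+\frac1K\sum_{k\in\mathcal D}P_k(\tau_k-\theta g_k)_+ .$$
So (9) gives $Q\le1/J'$ and, for $\mathcal A\subseteq\mathcal D$,
$$x(\mathcal A):=\frac{J'}K\sum_{k\in\mathcal A}P_k\tau_k\le\theta J'\big(Q+e(\mathcal A)\big)-J'Q-\log\theta .$$
If $J'(Q+e(\mathcal A))\ge1$, take $\theta$ to be its reciprocal and use $\psi(J'Q)\ge0$. Otherwise take $\theta=1$, which gives $x(\mathcal A)\le e(\mathcal A)/(Q+e(\mathcal A))$. In both cases,
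$$x(\mathcal A)\le\log\big(1+e(\mathcal A)/Q\big). \tag{10}$$

*3) Decoding:* Fix the positions and modes. Averaged over their codebooks and fading, the signals from outside $\mathcal D$ are memoryless noise. Let $I(\mathcal A)=I(X_{\mathcal A};Y\mid X_{\mathcal D\setminus\mathcal A},H_{\mathcal D})$ for one symbol. This quantity is nondecreasing in $\mathcal A$.

Consider a uniform sign $b$ observed as $Y'=\sqrt eHb+W$, where $W$ is independent with mean zero and power $Q'$. The statistic $T=\operatorname{Re}(\bar HY')$ has $\mathbb E[Tb]=\sqrt e$ and $\mathbb ET^2=2e+Q'/2$. The Pinsker and Cauchy–Schwarz inequalities give
$$I(b;Y'\mid H)\ge\tfrac12\,\mathbb E\big[\mathbb E[b\mid T]^2\big]\ge\frac e{Q'+4e}. \tag{11}$$

Choose $\delta>0$ with $(1-\varepsilon)(1+4\delta/\sigma^2)\le1-\varepsilon/2$, and call $k$ *strong* if $e_k>\delta$. If $\mathcal A$ has no strong member, the chain rule, (11), and $e/Q'\ge\log(1+e/Q')$ give
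$$(1+4\delta/\sigma^2)\,I(\mathcal A)\ge\log\big(1+e(\mathcal A)/Q\big).$$
By (10), the sum rate $(1-\varepsilon)x(\mathcal A)$ is then at most $(1-\varepsilon/2)I(\mathcal A)$.

The area of $\{x:P_n\ell(x)>\delta K\}$ tends to zero, so the total rate of all strong users tends to zero in probability. A set $\mathcal A$ with a strong member thus has sum rate at most $(1-\varepsilon/2)I(\mathcal A)+o(1)$. By (11), it also has $I(\mathcal A)\ge\delta/(1/J'+4\delta)$.

Consequently, with probability tending to one, every nonempty $\mathcal A\subseteq\mathcal D$ has sum rate strictly below $I(\mathcal A)$. For each such configuration, the random-coding theorem for the multiple-access channel [21] gives vanishing error as the slot length grows. Dominated convergence yields a suitable slot length for each $K$. Finally, let $\varepsilon\to0$. ■

## Appendix B: Proof of Theorem 3

Put $X_k=\sqrt{K/(c\nu)}\,A_k$, so that $|X_{kt}|\le1$, and let $S_t=K^{-1/2}\sum_kH_{kt}X_{kt}$. For $s\ge0$, $\mathbf q\in[0,\infty)^m$, and $u\in[0,1]$, let the observation $\mathcal F$ consist of:

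- $H$, $C$, and $Y=\sqrt sS+Z$;
- the side channels $V_k=\sqrt{\mathbf q/K}X_k+Z_k'$, with independent standard Gaussian noises $Z'_k$;
- a set $\mathcal U$ containing each user independently with probability $u$, together with $X_{\mathcal U}$.

Define
$$F(s,\mathbf q,u)=I(X;Y,V\mid H,C,\mathcal U,X_{\mathcal U}),$$
$$\hat M_t=\frac1K\sum_k\operatorname{Var}(X_{kt}\mid\mathcal F),\qquad M_t=\mathbb E\hat M_t,\qquad E_t=\mathbb E\operatorname{Var}(S_t\mid\mathcal F).$$
The last three quantities lie in $[0,1]$. The I-MMSE identity [17] gives the continuous derivatives
$$\partial_sF=\sum_tE_t,\qquad\partial_{q_t}F=M_t. \tag{12}$$
By data processing, $M_t$ is nonincreasing in every parameter.

Write $\phi(\mathbf q)=F(0,\mathbf q,0)$. With $\mathbf q=c\nu\mathbf J$, the theorem asserts that
$$F(c,0,0)=\min_{\mathbf q}\Big\{\phi(\mathbf q)+\sum_t\psi(q_t/c)\Big\}+m\,o(1). \tag{13}$$
The minimum may be restricted to $(0,c]^m$, because both terms are nondecreasing in $q_t$ beyond $c$.

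### A. A Resampling Inequality

*Lemma 7:* Let $W'$ be obtained from $W$ in one of two ways:

1. $W$ is a standard Gaussian vector, and $W'=\sqrt{1-\delta'}\,W+\sqrt{\delta'}\,W''$, where $W''$ is an independent copy and $\delta'\ge\delta$.
2. $W$ has independent components, and each is redrawn independently with probability $\delta$.

For all $\delta,a\in(0,1)$ there is $h=h(\delta,a)$ such that, if $W^1,\dots,W^h$ are conditionally independent copies of $W'$ given $W$, then every $[0,1]$-valued $f$ satisfies
$$\mathbb E\min_if(W^i)\le\mathbb Ef-\tfrac14\mathbb E|f-\mathbb Ef|+a .$$

*Proof:* In both cases, reverse hypercontractivity states that $\|\mathbb E[g(W')\mid W]\|_q\ge\|g\|_p$ for $g\ge0$ and $0<q<p<1$ with $1-\delta\le(1-p)/(1-q)$. See [18] for the first case and [19], [20] for the second. Taking an indicator and letting $q\to0$ gives
$$\mathbb E\log\mathbb P(W'\in G\mid W)\ge\delta^{-1}\log\mathbb P(G).$$
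Suppose that $\mathbb P(G)\ge a$. By Markov's inequality, for any $z\in(0,1)$, the probability that all $W^i$ miss $G$ is at most
$$\frac{\log(1/a)}{\delta\log(1/z)}+(1-z)^h .$$
Choose $z$, and then $h$, to make this at most $a$.

Let $d=\mathbb E|f-\mathbb Ef|$. The claim is trivial if $d<4a$. Otherwise take $G=\{f\le\mathbb Ef-d/4\}$. Since $d/2=\mathbb E(\mathbb Ef-f)_+\le d/4+\mathbb P(G)$, we have $\mathbb P(G)\ge a$, and the claim follows. ■

### B. Relation between the Two Estimation Errors

Fix $\varepsilon\in(0,1/2]$. Consider a curve $(s_0+u,\mathbf q(u),u)$, $0\le u\le1$, where $s_0\in[0,c]$ and $\mathbf q(u)-u\mathbf 1$ is nonnegative and nondecreasing. Write $s=s_0+u$.

Call a nonnegative quantity *negligible* if its average over $1\le t\le m$ and $0\le u\le\varepsilon$ tends to zero as $K\to\infty$, uniformly in $m$, the input laws, and the curve.

*Lemma 8:* The quantity $|E_t-M_t/(1+sM_t)|$ is negligible.

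*Proof:* Let $\mathcal F_t$ be $\mathcal F$ without $Y_t$ and $H_t=(H_{kt})_k$.

*Step 1: Posterior correlations are small.* Let $\mathcal G$ be $\mathcal F$ or $\mathcal F_t$. Let $f,f'$ be any of the functions $\operatorname{Re}x$, $\operatorname{Im}x$, $|x|^2$, and put $\chi=K^{-1}\sum_j\mathbb E\operatorname{Var}(f(X_{jt})\mid\mathcal G)$. The partial derivative in the revealing probability is the sum over $k$ of the effect of revealing user $k$. With Cauchy–Schwarz, this gives
$$-\partial_u\chi\ge\frac1K\sum_{j,k}\mathbb E\operatorname{Var}\big(\mathbb E[f(X_{jt})\mid\mathcal G,X_k]\,\big|\,\mathcal G\big)\ge\frac1K\sum_{j,k}\mathbb E\operatorname{Cov}\big(f(X_{jt}),f'(X_{kt})\mid\mathcal G\big)^2 .$$
Along the curve, $\chi\in[0,1]$ is nonincreasing, with derivative at most $\partial_u\chi$ almost everywhere. Hence the average over $u$ of $K^{-2}\sum_{j,k}\mathbb E\operatorname{Cov}^2$ is at most $1/(\varepsilon K)$.

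Let $\xi_k=K^{-1/2}(X_{kt}-\mathbb E[X_{kt}\mid\mathcal G])$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal G$. Expanding in the three functions above shows that
$$\mathbb E\big|\|\xi\|^2-\mathbb E[\|\xi\|^2\mid\mathcal G]\big|\quad\text{and}\quad\mathbb E|\langle\xi,\xi'\rangle|\quad\text{are negligible.} \tag{14}$$

*Step 2: Upper bound.* Take $\mathcal G=\mathcal F_t$, and put $\hat M'_t=\mathbb E[\|\xi\|^2\mid\mathcal F_t]$ and $M'_t=\mathbb E\hat M'_t$. Let $\mu$ be the conditional law of $\sum_kH_{kt}\xi_k$ given $(\mathcal F_t,H_t)$. Then $E_t=\mathbb E\operatorname{mmse}(\mu,s)$, where $\operatorname{mmse}(\mu,s)$ is the minimum mean-square error for input law $\mu$ in a scalar Gaussian channel with gain $\sqrt s$.

Since $H_t$ is independent of $(X,\mathcal F_t)$, the variance of $\mu$ has mean $M'_t$. Linear estimation and Jensen's inequality give
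$$E_t\le\frac{M'_t}{1+sM'_t}. \tag{15}$$

Let $\xi''$ be a copy of $\xi$ that is conditionally independent of it given $\mathcal F$. Then $M'_t-M_t=\mathbb E\langle\xi,\xi''\rangle$. The relative entropy of $(\mathcal F_t,\xi,\xi'')$ with respect to $(\mathcal F_t,\xi,\xi')$ is
$$I(\xi;\xi''\mid\mathcal F_t)\le I(\xi;Y_t,H_t\mid\mathcal F_t)\le s.$$
By data processing, for every $a>0$,
$$\mathbb P(|\langle\xi,\xi''\rangle|>a)\le\frac{s+\log2}{-\log\mathbb P(|\langle\xi,\xi'\rangle|>a)} .$$
The inner products are bounded by 4, so (14) makes $M'_t-M_t$ negligible. With (15), this proves the upper half of the lemma.

*Step 3: Lower bound.* Let $\hat\mu(z)=\int e^{i\operatorname{Re}(\bar zx)}\mu(dx)$. Averaging over $H_t$ gives
$$\mathbb E[\hat\mu(z)\mid\mathcal F_t]=\mathbb E[e^{-|z|^2\|\xi\|^2/4}\mid\mathcal F_t],\qquad\mathbb E[|\hat\mu(z)|^2\mid\mathcal F_t]=\mathbb E[e^{-|z|^2\|\xi-\xi'\|^2/4}\mid\mathcal F_t].$$
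By (14), $\mathbb E\int|\hat\mu(z)-e^{-|z|^2\hat M'_t/4}|^2e^{-|z|^2}dz$ is negligible. The integral is the squared distance from $\mu$ to $\mathcal{CN}(0,\hat M_t')$ in a metric for weak convergence.

With $k_y(x)=\pi^{-1}e^{-|y-\sqrt sx|^2}$, we have
$$\operatorname{mmse}(\mu,s)=\int\frac{\iint|x-x'|^2k_y(x)k_y(x')\,\mu(dx)\mu(dx')}{2\int k_y\,d\mu}\,dy .$$
Fatou's lemma shows that this is jointly lower semicontinuous in $(\mu,s)$. On the compact set of pairs $(\mathcal{CN}(0,v),s)$ with $v\le1$ and $s\le c+1$, it equals the continuous function $v/(1+sv)$. Hence $E_t\ge\mathbb E[\hat M'_t/(1+s\hat M'_t)]$ up to a negligible term. Since $\hat M'_t\ge\mathbb E[\hat M_t\mid\mathcal F_t]$,
$$E_t\ge\frac{M_t}{1+sM_t}-\mathbb E|\hat M_t-M_t|-\text{negligible}. \tag{16}$$
It remains to prove that $\hat M_t$ concentrates.

*Step 4: Selecting among simulated observations.* From now on, $\xi$ refers to $\mathcal G=\mathcal F$. Suppose that from an observation $\mathcal O$ and independent randomness we can generate $\mathcal F^1,\dots,\mathcal F^h$ with two properties. First, there are inputs $X^i$ such that each $(X^i,\mathcal F^i)$ has the law of $(X,\mathcal F)$. Second, $X^i$ differs from $X$ in at most $2\delta K$ users.

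For each $t$, choose the $i$ with the smallest posterior variance $\hat M^i_t$, and use its posterior means to estimate $(X_{kt})_k$. This estimator shows that
$$\frac1K\sum_k\mathbb E\operatorname{Var}(X_{kt}\mid\mathcal O)\le\mathbb E\min_i\hat M_t^i+h\,\mathbb E\big|\|\xi\|^2-\hat M_t\big|+8\delta. \tag{17}$$

Let $\omega_k=(C_k,X_k,H_k,Z'_k,\mathbf 1\{k\in\mathcal U\})$. These variables are independent, and $\hat M_t$ is a function of $(\omega,Z)$. Put $\tilde M_t(\omega)=\mathbb E[\hat M_t\mid\omega]$.

Fix $\eta,a\in(0,1/2)$, and let $\eta'=\eta/(s+\eta)\ge\eta/(c+1)$. Write $M_t(u)$ for the value on the curve. By monotonicity, the average of $M_t(u)-M_t(u+\eta)$ over $u\in[0,\varepsilon]$ is at most $\eta/\varepsilon$. Let $\mathcal F^+$ be the observation with parameters $(s+\eta,\mathbf q(u),u)$, with output $Y^+$ and noise $Z^+$.

*Step 5: Concentration in the noise.* From $\mathcal O=\mathcal F^+$, form $Y^i=\sqrt{1-\eta'}\,Y^++\sqrt{\eta'}\,\tilde Z^i$ with fresh standard Gaussian vectors $\tilde Z^i$. Keep the other components of the observation. Then (17) holds without its last term. Given $\omega$, the noises in the $Y^i$ are as in the first case of Lemma 7. For $h$ depending only on $(\eta,a,c)$, we obtain
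$$M_t(u+\eta)\le M_t(u)-\tfrac14\mathbb E|\hat M_t-\tilde M_t|+a+\text{negligible}.$$
Average over $t$ and $u$, let $K\to\infty$, and then let $\eta,a\to0$. This shows that $\mathbb E|\hat M_t-\tilde M_t|$ is negligible.

*Step 6: Concentration in the users.* Let $\delta=\eta/(4(c+1)^2)$ and $h=h(\delta,a)$. Draw independent sets $T_1,\dots,T_h$, each containing every user independently with probability $\delta$. Let $\omega^i$ be $\omega$ with the users in $T_i$ redrawn.

With probability $1-o(1)$, all $|T_i|\le2\delta K$. Condition on such sets. Given $X$, and independently of everything else, draw independent variables
$$\Gamma_t^i\sim\mathcal{CN}\Big(0,\ \eta'-\frac sK\sum_{k\in T_i}|X_{kt}|^2\Big).$$
These variances are at least $\eta'/2$. From $\mathcal O=(\mathcal F^+,\Gamma)$ and the redrawn users, form
$$Y^i=\sqrt{1-\eta'}\,Y^++\Gamma^i+\sqrt{s/K}\sum_{k\in T_i}H_k^iX_k^i .$$
Then $Y^i=\sqrt sS(\omega^i)+Z^i$, where
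$$Z^i=\sqrt{1-\eta'}\,Z^++\Gamma^i+\sqrt{s/K}\sum_{k\in T_i}H_kX_k .$$
Given $(X,\omega^i)$, the vector $Z^i$ is standard Gaussian, because the old $H_k$ with $k\in T_i$ are independent of $(X,\omega^i)$. So $(\omega^i,Z^i)$ has the law of $(\omega,Z)$. The remaining components of $\mathcal F^i$ come from $\mathcal F^+$ or from the redrawn users. Thus (17) applies. By Step 5, we may replace $\hat M_t^i$ in it by $\tilde M_t(\omega^i)$ at negligible cost.

Call the left side of (17) $M_t^\Gamma$. We show that $\Gamma$ barely lowers it. Lemma 2 gives $I(X;\Gamma)=O(m/K)$, with a constant depending only on $(h,\eta,c)$. Adding $\Gamma$ to the outputs raises $F(s+\eta,\cdot,u)$ by an amount between $0$ and $I(X;\Gamma)$. Compare the increments of the two mutual informations from $\mathbf q(u)$ to $\mathbf q(u)+\eta\mathbf 1$. By (12) and monotonicity,
$$\eta\sum_tM_t^\Gamma\ge\eta\sum_tM_t\big(s+\eta,\mathbf q(u)+\eta\mathbf 1,u\big)-I(X;\Gamma)\ge\eta\sum_tM_t(u+\eta)-O(m/K).$$

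Now average over the sets $T_i$, and apply the second case of Lemma 7 to $\tilde M_t$. The average of $\frac14\mathbb E|\tilde M_t-M_t|$ over $t$ and $u$ is then at most $\eta/\varepsilon+a+8\delta+o(1)$. Since $\eta$ and $a$ are arbitrary, $\mathbb E|\tilde M_t-M_t|$ is negligible. Together with Step 5 and (16), this proves the lemma. ■

### C. Interpolation

Let $a_t(y,u)\in[0,1]$ be measurable on $[0,c]\times[0,1]$ and nondecreasing in $u$. Put
$$q_t(y,u)=u+\int_y^ca_t(z,u)^2dz,\qquad q_t^u=\int_0^ca_t(z,u)^2dz .$$
Along $y\mapsto(y+u,\mathbf q(y,u),u)$, the derivative of $F$ is $\sum_t(E_t-a_t^2M_t)$. For each fixed $y$, Lemma 8 applies to the curve in $u$.

At the two endpoints, the perturbation by $u$ changes $F$ by $O(mu)$. Indeed, $E_t,M_t\le1$, $F(0,\mathbf q,u)=(1-u)\phi(\mathbf q)$, and independence of the users gives
$$0\le F(c,0,0)-F(c,0,u)\le I(X_{\mathcal U};Y\mid H,C,\mathcal U,X_{\mathcal U^c})\le mcu .$$
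Therefore
$$F(c,0,0)=\phi(\mathbf q^u)+\sum_t\int_0^c\Big(\frac{M_t}{1+yM_t}-a_t^2M_t\Big)dy+\mathrm{err}(u), \tag{18}$$
where $|\mathrm{err}(u)|$ has average at most $m(O(\varepsilon)+o(1))$ over $u\in[0,\varepsilon]$.

For $v\ge0$ and $y>0$, we have
$$\frac v{1+yv}-a^2v\le\frac{(1-a)^2}y,\quad\text{with equality at }a=\frac1{1+yv}. \tag{19}$$
We also use the identity $\log(1+cv)-vq=\psi(q/c)$, valid for $v=1/q-1/c$.

*Upper bound.* Given $\mathbf q\in(0,c]^m$, take $v_t=1/q_t-1/c$ and $a_t=1/(1+yv_t)$. Then $\mathbf q^u=\mathbf q$. By (19), the $t$th integral in (18) is at most
$$\int_0^c\frac{(1-a_t)^2}y\,dy=\log(1+cv_t)-v_tq_t=\psi(q_t/c).$$

*Lower bound.* Choose the controls to satisfy
$$a_t(y,u)=\frac1{1+yM_t(y+u,\mathbf q(y,u),u)}.$$
To construct them, iterate this equation starting from zero. Since $M_t$ is nonincreasing in all parameters, the iterates increase, and each is nondecreasing in $u$. By continuity of $M_t$, their limit is a solution.

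For these controls, the $t$th integral in (18) equals $\int_0^c(1-a_t)^2y^{-1}dy$. By (19) with $v=1/q_t^u-1/c$, it is at least $\psi(q_t^u/c)$.

In both bounds, average over $u$, let $K\to\infty$, and then let $\varepsilon\to0$. All estimates are uniform in $m$ and the input laws, so (13) follows. ■

## Appendix C: Proof of Theorem 4

By Lemma 1, only $\mathcal C\subseteq\mathcal R$ remains. Let $\mathbf r$ be achievable. Mutual informations below are conditioned on the tiers, positions, codebooks, and fading of all users present, unless stated otherwise. Fano's inequality gives, for the typical tier $n$ transmitter,
$$I(X_0;Y)\ge(1-o(1))\,mr_n/K. \tag{20}$$
This holds for all blocklengths, since a codebook of positive rate has at least two codewords.

For a tier $n$ codeword $X$ and $\mathbf J\in[0,\infty)^m$, define
$$\phi_n(\mathbf J)=\frac Km\,I\big(X;\sqrt{\mathbf J/K}X+Z\mid\text{codebook}\big).$$
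By the I-MMSE identity, $g\mapsto\phi_n(g\mathbf J)$ is concave and nondecreasing, and it is at most $gP_nm^{-1}\sum_tJ_t$.

*1) A finite background:* Fix $\eta\in(0,1)$ and a large $\Lambda$. Put
$$D=\{x:|x|\le\Lambda,\ \ell(x)\le\Lambda\},\qquad a=|D|\sum_n\lambda_n,\qquad K'=\lfloor(1-\eta)aK\rfloor,\qquad\kappa=\frac{K'}{aK}.$$
With probability tending to one, $D$ contains at least $K'$ interferers. Keep $K'$ of them, chosen at random, and delete all others. Deletion can only increase $I(X_0;Y)$. The exceptional event contributes $o(m/K)$, because in every configuration the information is at most $mP_n\ell_n/(K\sigma^2)$.

So (20) holds with a background of $K'$ i.i.d. interferers, each uniform in $D$ and with tier probabilities proportional to $(\lambda_n)$.

Let $Y^-$ be the sum of these background signals and noise of variance $\kappa\sigma^2$. Let $F^-$ be the information that $Y^-$ carries about all background codewords. Apply Theorem 3, with $C_k$ the tier, position, and codebook of user $k$. It gives $F^-/m=\min\Psi+o(1)$, where
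$$\Psi(\mathbf J)=\kappa\sum_n\lambda_n\int_D\phi_n(\ell(x)\mathbf J)\,dx+\frac1m\sum_t\psi(\kappa\sigma^2J_t).$$
Let $\mathbf J^*$ be a minimizer. The same $\mathbf J^*$ will serve all tiers.

*2) Probe users:* Fix $n$ and a small $\beta>0$. Add to $Y^-$ the signals of $k_0=\lceil\beta K\rceil$ independent tier $n$ transmitters, called probes, all with path gain $\ell_n$. Call the result $Y^+$, and let $F^+$ be its information about all codewords.

Use independence, the chain rule, and Theorem 3 for $Y^+$, bounding the minimum in (6) by its value at $\mathbf J^*$. This gives
$$\sum_{k\text{ probe}}I(X_k;Y^+)\le F^+-F^-\le\frac{k_0m}K\phi_n(\ell_n\mathbf J^*)+m\,o(1). \tag{21}$$

Fix a probe $k$. Given the codewords of the other probes, and independently of everything else, let $\Gamma$ have independent $\mathcal{CN}(0,v_t)$ entries with
$$v_t=(1-\kappa)\sigma^2-\frac{\ell_n}K\sum_{k'\ne k\text{ probe}}|X_{k't}|^2 .$$
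For small $\beta$, we have $v_t\ge\eta\sigma^2/2$.

When the codebooks and fading of the other probes are not conditioned on, their signals plus $\Gamma$ form white Gaussian noise of variance $(1-\kappa)\sigma^2$. This noise is independent of the background and of probe $k$. Hence $Y^++\Gamma$ is exactly the channel of part 1 for probe $k$. The side information of the other probes is independent of probe $k$ and of the background, so restoring it cannot reduce the information. By (20) and Lemma 2,
$$(1-o(1))\frac{mr_n}K\le I(X_k;Y^+,\Gamma)\le I(X_k;Y^+)+I(\mathbf v;\Gamma)\le I(X_k;Y^+)+\frac{4m\beta P_n^2\ell_n^2}{K\eta^2\sigma^4}.$$
Sum over the probes and use (21). Since $\mathbf J^*$ does not depend on $\beta$, letting $K\to\infty$ and then $\beta\to0$ gives
$$\liminf_{K\to\infty}\phi_n(\ell_n\mathbf J^*)\ge r_n. \tag{22}$$

*3) Reduction to scalar functions:* Put $f_n(g)=\kappa\phi_n(g\mathbf J^*)$ and $J=\kappa m^{-1}\sum_tJ_t^*$. Each $f_n$ is concave and nondecreasing, with $0\le f_n(g)\le JP_ng$. The inequality $\Psi(\theta\mathbf J^*)\ge\Psi(\mathbf J^*)$ reads
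$$\sigma^2J(1-\theta)+\sum_n\lambda_n\int_D\big[f_n(\ell(x))-f_n(\theta\ell(x))\big]dx\le\log(1/\theta). \tag{23}$$
In particular $J\le\sigma^{-2}$, so the $f_n$ are uniformly Lipschitz. By (22), $f_n(\ell_n)\ge(1-\eta)r_n-o(1)$.

Now take any $\mathbf r\in\mathcal C$ and achievable vectors converging to it. Along a diagonal sequence with $K\to\infty$, $\eta\to0$, and $\Lambda\to\infty$, the Arzelà–Ascoli theorem gives limits $J$ and $f_n$ with $f_n(\ell_n)\ge r_n$. For $0<\theta<1$ the integrands in (23) are nonnegative, so Fatou's lemma gives (23) with $D=\mathbb R^2$.

*4) From concave functions to access laws:* If $J=0$, then $\mathbf r=0$. Otherwise replace $f_n(g)$ by $f_n(\min\{g,\ell_n\})$. This does not increase any increment, so (23) still holds.

The measure $-f_n''$ is now supported on $(0,\ell_n]$ and has mass $f_n'(0+)\le JP_n$. Thus $p_n=-f_n''/(JP_n)$ is an access law, and
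$$f_n(g)=JP_n\int\min\{g,\tau\}\,p_n(d\tau).$$
With this representation, $f_n(\ell_n)\ge r_n$ is (4), and (23) is (5). Hence $\mathbf r\in\mathcal R$. ■

## Appendix D: Proof of Corollary 5

Convexity and the integrability assumption force $\ell$ to be continuous and strictly decreasing to zero. Let $w(\tau)=\tau^{-1}\int_{\ell(x)\le\tau}\ell(x)\,dx$, so that $w(\ell_n)=w_n$. We have
$$w(\ell(d))=\pi\int_0^\infty\frac{\ell(\sqrt{d^2+y})}{\ell(d)}\,dy,$$
which is nondecreasing in the distance $d$ by convexity. If $\ell(0+)$ is finite, then $w(\tau)=\tau^{-1}\int\ell$ for $\tau\ge\ell(0+)$. Hence $w$ is nonincreasing.

Suppose that (4) and (5) hold. Divide (5) by $1-\theta$ and let $\theta\to1$ to obtain
$$\sigma^2J+\sum_n\lambda_nJP_n\int\tau w(\tau)\,p_n(d\tau)\le1.$$
Since $w(\tau)\ge w_n$ for $\tau\le\ell_n$, it follows that
$$\sigma^2J+\sum_nw_n\lambda_nr_n\le1,\qquad r_n\le JP_n\ell_n. \tag{24}$$

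Conversely, suppose that (24) holds with $J>0$. Let $p_n$ be an atom at $\ell_n$ of mass $r_n/(JP_n\ell_n)$. Then (4) holds. Also,
$$\int\Delta_\theta(\ell(x),\ell_n)\,dx=\ell_n\int_\theta^1w(\ell_n/z)\frac{dz}z\le\ell_nw_n\log(1/\theta).$$
Together with $1-\theta\le\log(1/\theta)$, this gives (5). Eliminating $J$ from (24) proves (7).

For $\alpha>0$, the maximizer of (2) subject to (24) has all $r_n>0$. The Karush–Kuhn–Tucker conditions give multipliers $\mu_0,\mu_n\ge0$ with
$$(\lambda_nr_n)^{-\alpha}=\mu_0w_n+\mu_n,\qquad\mu_0\sigma^2=\sum_n\mu_n\lambda_nP_n\ell_n,$$
where $\mu_n=0$ unless $r_n=JP_n\ell_n$. These equations force $\mu_0>0$. Therefore
$$\lambda_nr_n=\min\{(\mu_0w_n)^{-1/\alpha},\,J\lambda_nP_n\ell_n\},$$
which is (8) with $\zeta=\mu_0^{-1/\alpha}/J$. ■

## Appendix E: Proof of Theorem 6

Take $\lambda_1=P_1=1$. Fix $\eta\in(0,1)$ and $b>1$ with $(1-1/b)^2>1-\eta$. Let $d\to\infty$.

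Divide a disc about the origin into consecutive rings of areas $A_i=b^i$, $1\le i\le L$. The first ring is a disc, and $R_1$ is smaller than its radius. Put $g_0=1$ and $g_i=g_{i-1}e^{-dA_i}$. Let $\ell=g_{i-1}$ on ring $i$ and $\ell=0$ outside, and let $\sigma^2=g_L$.

An atom of mass $p$ at $\tau$ carries throughput $\rho=Jp\tau$. Its contribution to $JB(\theta)$ is $(\rho/\tau)\sum_iA_i\Delta_\theta(g_{i-1},\tau)$.

*One rate.* If $\tau\le g_L$, then $\rho\le1$, because $J\le\sigma^{-2}$. Otherwise $g_i<\tau\le g_{i-1}$ for some $i$. Take $\theta=e^{-\sqrt d}g_i/g_{i-1}$ in (5) and keep only ring $i$. This gives
$$\rho A_i(1-e^{-\sqrt d})\le dA_i+\sqrt d .$$
Hence $r^{(1)}\le(1+o(1))d$.

*L rates.* Take $J=e^{-\sqrt d/2}/\sigma^2$. Place atoms at $\tau_i=e^{\sqrt d}g_i$, $1\le i\le L$, each carrying $\rho=(1-\eta)d$. Their masses are at most $de^{-\sqrt d/2}$, so they form an access law for large $d$.

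Write $z=\log(1/\theta)$. The noise term, and the terms of atom $i$ from rings beyond $i$, contribute $o(1)z$ to $JB(\theta)$, uniformly in $\theta$.

The terms of atom $i$ from the first $i$ rings vanish unless $z>dA_i-\sqrt d$. In that case they total at most $\rho A_i/(1-1/b)$. If $i$ is the largest index with $z>dA_i-\sqrt d$, then all such terms sum to at most
$$\frac{\rho A_i}{(1-1/b)^2}\le(1+o(1))\frac{1-\eta}{(1-1/b)^2}\,z .$$
So (5) holds for large $d$, and $r^{(L)}\ge L(1-\eta)d$. Choosing $\eta<\varepsilon/L$ completes the proof. ■
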